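# A Second-Moment Proof of the Latency Lower Bound in Finite-Horizon Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon change detection problem of Huang and Veeravalli is revisited. Their universal lower bound on latency is derived from one application of the Cauchy–Schwarz inequality, summed over the possible change-points. The argument needs no truncation of the likelihood ratio, no limit theorem and no achievability result, and it gives an explicit inequality at every horizon. Short proofs are then given for their two upper bounds, for known distributions and for unknown sub-Gaussian distributions, with the original tests and constants. The whole order-optimality result is thus obtained without martingale theory.

## 1. Introduction

A sequential change detector should react soon after the distribution of its observations changes, and should rarely react before. Huang and Veeravalli (2024, 2025) study this tradeoff over a horizon $T$. They bound the probability of a false alarm by $\delta_{\mathrm F}$ and measure speed by the *latency* $\ell$, a deadline that is missed with probability at most $\delta_{\mathrm D}$. We refer to their 2025 paper as HV. Its main theorem (Theorem 1) says that every detector has latency at least $(1/K+o(1))\log T$, where $K$ is the Rényi divergence of order two between the post- and pre-change distributions. Its Theorems 2 and 3 show that four specific tests attain the order $\log T$.

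There are two established routes to such a lower bound. The first, that of Lai (1998), splits the event of timely detection according to whether the likelihood ratio exceeds a cutoff. HV take this route. Besides estimating the two pieces, they use a pigeonhole lemma to select a change-point, a second lemma to show that $\ell\to\infty$, their Theorem 2 to show that $\ell=o(T)$, and a final limit in the cutoff.

The second route applies the data-processing inequality for the Kullback–Leibler divergence $D$; see Bastian and Kutta (2025, Appendix B.3) and Liu, Prinster and Orabona (2026, Theorem D.4). In the present problem it gives the leading constant $(1-\delta_{\mathrm F}-\delta_{\mathrm D})/D$, which can be smaller than $1/K$, so it does not recover the theorem at all levels. In related formulations, Saha and Ramdas (2026, Theorem 7.2) give a horizon-uniform lower bound, and Bhattacharyya and Ramdas (2026, Theorem 3.7) obtain the sharp constant $1/D$. We cite these last two results for their statements only, and we do not claim the constant $1/D$ as new.

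In this work, we observe that $e^{K\ell}$ is exactly the second moment of the likelihood ratio of $\ell$ observations. The Cauchy–Schwarz inequality then shows that *every* window of length $\ell$ carries a definite amount of false alarm probability, and adding these amounts proves the theorem. All the auxiliary steps listed above disappear. The second-moment inequality is classical in hypothesis testing, as is its Hölder form (see Arimoto, 1973, and van Erven and Harremoës, 2014). Our contribution is its use here.

We also prove both upper bounds, so that the full conclusion of HV is covered. For known distributions, we average over change-points with summable weights, an idea found in Tartakovsky (2006, Lemma 1) and Saha and Ramdas (2026, Theorem 2.3). For unknown distributions, we apply a union bound to two-sample contrasts, as do Yu et al. (2020) and Moen (2025) for other thresholds. This already yields the exact constants of HV, so the mixture martingale that they import from Kaufmann and Koolen (2021) is unnecessary. The late-detection estimates in the two upper bounds are condensed versions of those in HV, the second of which draws on Besson et al. (2022). No result of any cited paper is assumed in our proofs.

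Section 2 fixes the notation. Section 3 states the lower bound, Section 4 states the upper bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

Write $[k,n]=\{k,\dots,n\}$ and $[n]=[1,n]$. Let $f_0$ and $f_1$ be the densities of two distinct distributions with respect to a measure $\lambda$. Under $\mathbb P_\nu$, the observations $X_1,X_2,\dots$ are independent, with density $f_0$ before time $\nu$ and density $f_1$ from time $\nu$ on. Under $\mathbb P_\infty$, they are independent with density $f_0$.

A detector is a stopping time $\tau$ of the filtration $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Fix levels $\delta_{\mathrm F},\delta_{\mathrm D}\in(0,1)$ and an integer $m\ge0$, the number of initial observations known to precede the change. The false alarm constraint is $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$, and the latency of $\tau$ is

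$$
\ell:=\min\{d\in[T]:\ \mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\mathrm D}\ \text{ for all }\nu\in[m+1,T-d]\}. \tag{1}
$$

The condition in (1) is vacuous for $d\ge T$. Hence $\ell$ exists, and $\ell\le d$ for every positive integer $d$ that satisfies the condition.

Put $L_{k:n}:=\prod_{i=k}^n f_1(X_i)/f_0(X_i)$, with the convention $0\cdot\infty=0$. Writing out the joint densities gives

$$
\mathbb E_\infty[L_{k:n}\mathbf 1_A]\le\mathbb P_k(A),\qquad k\le n,\ A\in\mathcal F_n, \tag{2}
$$

with equality if $f_1=0$ almost everywhere on $\{f_0=0\}$.

## 3. Universal Lower Bound on Latency

As in HV, we assume in this section that

$$
K:=\log\mathbb E_{f_1}\!\left[\frac{f_1(X)}{f_0(X)}\right]<\infty .
$$

Then (2) holds with equality, and $e^K=\mathbb E_{f_0}[(f_1(X)/f_0(X))^2]$. Jensen's inequality gives $K\ge D:=D(f_1\|f_0)>0$. The detector below is allowed to depend on $T$.

**Theorem 1 (Lower bound on latency).** *Suppose that $\gamma:=1-\delta_{\mathrm F}-\delta_{\mathrm D}>0$. For every $T$, every detector with $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$ satisfies*

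$$
(T-m-\ell)\,\gamma^2\ \le\ \delta_{\mathrm F}\,\ell\,e^{K\ell}. \tag{3}
$$

*Consequently, if $m\le T/2$, then as $T\to\infty$, uniformly over such detectors,*

$$
\ell\ \ge\ \Big(\frac1K+o(1)\Big)\Big[\log T+\log\frac1{\delta_{\mathrm F}}+\log(1-\delta_{\mathrm F}-\delta_{\mathrm D})\Big]. \tag{4}
$$

Appendix A contains the proof. The case $m=0$ of (4) is Theorem 1 of HV.

Replacing Cauchy–Schwarz by Hölder's inequality in the same proof gives the sharp leading constant, as shown in Appendix B.

**Corollary 1.** *For $s\in(0,1]$, let $K_s:=s^{-1}\log\mathbb E_{f_1}[(f_1(X)/f_0(X))^s]$. Under the hypotheses of Theorem 1,*

$$
(T-m-\ell)\,\gamma^{1+1/s}\ \le\ \delta_{\mathrm F}\,\ell\,e^{K_s\ell}. \tag{5}
$$

*Moreover, (4) holds with $D$ in place of $K$.*

## 4. Order-Optimal Change Detectors

The four tests in this section are those of HV. None of them uses the value of $T$.

### 4.1. Known Pre- and Post-Change Distributions

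Take $m=0$ and $r>1$, and let $\zeta(r)=\sum_{k\ge1}k^{-r}$. The CuSum and Shiryaev–Roberts (SR) statistics are

$$
C_n:=\max_{k\in[n]}\log L_{k:n},\qquad S_n:=\sum_{k=1}^nL_{k:n}.
$$

Their time-varying thresholds (TVT) are

$$
\beta_{\mathrm C}(n):=\log\frac{\zeta(r)n^r}{\delta_{\mathrm F}},\qquad \beta_{\mathrm S}(n):=\beta_{\mathrm C}(n)+\log n .
$$

The TVT-CuSum test stops at the first $n$ with $C_n\ge\beta_{\mathrm C}(n)$. The TVT-SR test stops at the first $n$ with $\log S_n\ge\beta_{\mathrm S}(n)$.

For $\theta\in(0,1)$, let $\Lambda(\theta):=\log\int f_0^\theta f_1^{1-\theta}\,d\lambda$. We exclude mutually singular distributions, for which $\Lambda\equiv-\infty$. The integrand lies between $\min(f_0,f_1)$ and $\theta f_0+(1-\theta)f_1$, and is strictly below the latter where $f_0\ne f_1$. Thus $\Lambda$ is bounded and strictly negative on $(0,1)$.

**Theorem 2 (TVT-CuSum and TVT-SR tests).** *Let $\tau$ be either test and $\beta$ its threshold. For every $T$, we have $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$ and*

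$$
\ell\le\left\lceil\inf_{\theta\in(0,1)}\frac{\log(1/\delta_{\mathrm D})+\theta\beta(T)}{|\Lambda(\theta)|}\right\rceil. \tag{6}
$$

Appendix C contains the proof.

**Remark 1 (Rounding).** HV print (6) without the ceiling, but the rounding is necessary. For $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$, we have $|\Lambda(1/2)|=\mu^2/8$. The infimum therefore tends to $0$ as $\mu\to\infty$, whereas $\ell\ge1$ by definition.

**Remark 2 (Leading constant).** If $K<\infty$, then $|\Lambda(\theta)|/\theta\to D$ as $\theta\downarrow0$ (Appendix B). At fixed levels, (6) then gives $\limsup_{T\to\infty}\ell/\log T\le r/D$ for the TVT-CuSum test. Since $r>1$ is arbitrary, the constant $1/D$ in Corollary 1 cannot be improved, even among detectors that do not know $T$.

### 4.2. Unknown Pre- and Post-Change Distributions

Now let the observations be real and $\sigma^2$-sub-Gaussian, meaning that $\mathbb E\,e^{t(X_i-\mathbb EX_i)}\le e^{\sigma^2t^2/2}$ for all real $t$. The pre- and post-change means differ by $\Delta>0$ in absolute value, and the detector knows only $\sigma$.

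Let $\varphi_a$ be the $\mathcal N(a,\sigma^2)$ density. For $k\in[n]$, set

$$
R_{k,n}:=\frac{\sup_{a,b}\prod_{i=1}^k\varphi_a(X_i)\prod_{i=k+1}^n\varphi_b(X_i)}{\sup_a\prod_{i=1}^n\varphi_a(X_i)},
$$

so that $R_{n,n}=1$. The generalized likelihood ratio (GLR) and generalized SR (GSR) statistics are

$$
G_n:=\max_{k\in[n]}\log R_{k,n},\qquad W_n:=\sum_{k=1}^nR_{k,n}.
$$

Their thresholds are

$$
\beta_{\mathrm{GLR}}(n):=6\log(1+\log n)+\frac52\log\frac{4n^{3/2}}{\delta_{\mathrm F}}+11,\qquad
\beta_{\mathrm{GSR}}(n):=\beta_{\mathrm{GLR}}(n)+\log n .
$$

The GLR test stops at the first $n$ with $G_n\ge\beta_{\mathrm{GLR}}(n)$. The GSR test stops at the first $n$ with $\log W_n\ge\beta_{\mathrm{GSR}}(n)$.

One standard fixed-sample fact, proved in Appendix D, controls both kinds of error. Write $\hat\mu_{i:j}$ for the average of $X_i,\dots,X_j$.

**Lemma 1.** *For $1\le k<n$, let*

$$
Z_{k,n}:=\frac{\hat\mu_{1:k}-\hat\mu_{k+1:n}}{\sqrt{2\sigma^2\left(\frac1k+\frac1{n-k}\right)}} .
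$$

*Then $\log R_{k,n}=Z_{k,n}^2$. For independent $\sigma^2$-sub-Gaussian observations with arbitrary means, and for every $x>0$,*

$$
\mathbb P\big(|Z_{k,n}-\mathbb EZ_{k,n}|\ge\sqrt x\big)\le2e^{-x}. \tag{7}
$$

**Theorem 3 (GLR and GSR tests).** *Let $\tau$ be either test and $\beta$ its threshold. For every $T$, we have $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$. If $m\ge8\sigma^2\beta(T)/\Delta^2$, then*

$$
\ell\le\left\lceil\max\left\{\frac{8\sigma^2m\beta(T)}{\Delta^2m-8\sigma^2\beta(T)},\ \frac{\delta_{\mathrm F}^{2/3}}{2^{16/15}\delta_{\mathrm D}^{4/15}}-m\right\}\right\rceil, \tag{8}
$$

*where the bound is read as $+\infty$ if the first denominator vanishes.*

Appendix E contains the proof. It does not require the noise terms $X_i-\mathbb EX_i$ to be identically distributed, so it also covers Remark 2 of HV.

For fixed levels and $m=\lceil16\sigma^2\beta(T)/\Delta^2\rceil$, the right side of (8) is $O(\log T)$. Theorem 1, applied to a Gaussian pair with this same $m$, shows that this order is optimal.

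## 5. Conclusions

The lower bound of HV follows from a count of false alarm probability. Each of $T-m-\ell$ windows must carry at least $\gamma^2e^{-K\ell}$ of it, and an alarm lies in at most $\ell$ windows. The upper bounds need only the change of measure (2), Markov's inequality and a union bound. For known distributions with $K<\infty$, these tools also identify the leading constant $1/D$. They do not determine the second-order term of the optimal latency, which we have not pursued.

## Appendix A. Proof of Theorem 1

If $T-m-\ell\le0$, then (3) is trivial. Otherwise, for each $\nu\in[m+1,T-\ell]$, let $A_\nu:=\{\nu\le\tau<\nu+\ell\}\in\mathcal F_{\nu+\ell-1}$. Then

$$
\gamma^2\overset{(a)}{\le}\mathbb P_\nu(A_\nu)^2
\overset{(b)}{=}\big(\mathbb E_\infty[L_{\nu:\nu+\ell-1}\mathbf 1_{A_\nu}]\big)^2
\overset{(c)}{\le}e^{K\ell}\,\mathbb P_\infty(A_\nu). \tag{A1}
$$

Step (a) holds because $\mathbb P_\nu(\tau<\nu)=\mathbb P_\infty(\tau<\nu)\le\delta_{\mathrm F}$ and $\mathbb P_\nu(\tau\ge\nu+\ell)\le\delta_{\mathrm D}$. Step (b) is the equality case of (2). Step (c) is Cauchy–Schwarz, since $\mathbb E_\infty[L_{\nu:\nu+\ell-1}^2]=e^{K\ell}$ by independence.

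Each $A_\nu$ is contained in $\{\tau\le T\}$, and at most $\ell$ of these events occur together. Hence $\sum_\nu\mathbb P_\infty(A_\nu)\le\ell\,\delta_{\mathrm F}$, and summing (A1) over $\nu$ gives (3).

For (4), let $B:=\log(T\gamma/\delta_{\mathrm F})$, the bracket in that formula. If $\ell\ge B/K$, there is nothing to prove. If $\ell<B/K$, then $T-m-\ell\ge T/4$ for all large $T$, and taking logarithms in (3) gives

$$
K\ell\ \ge\ B-\log\frac{4\ell}{\gamma}\ \ge\ B-\log\frac{4B}{K\gamma}\ =\ (1-o(1))B .
$$

Neither the required size of $T$ nor the error term depends on $\tau$. ∎

## Appendix B. Proof of Corollary 1

Hölder's inequality with exponents $1+s$ and $1+1/s$ turns (A1) into

$$
\gamma^{1+1/s}\le\big(\mathbb E_\infty[L_{\nu:\nu+\ell-1}^{1+s}]\big)^{1/s}\,\mathbb P_\infty(A_\nu)=e^{K_s\ell}\,\mathbb P_\infty(A_\nu).
$$

Summing over $\nu$ gives (5). By Jensen's inequality, $0<D\le K_s\le K$. Taking logarithms as in Appendix A therefore gives (4) with $K_s$ in place of $K$, for each fixed $s$.

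It remains to let $s\downarrow0$. Put $Y:=\log(f_1(X)/f_0(X))$ with $X\sim f_1$. Since $\mathbb Ee^Y=e^K$ and $\mathbb Ee^{-Y}\le1$, the function $\psi(t):=\log\mathbb Ee^{tY}$ is finite on $[-1,1]$. It is therefore differentiable at $0$, with $\psi'(0)=\mathbb EY=D$. Thus $K_s=\psi(s)/s\to D$, which proves the corollary. Likewise $|\Lambda(\theta)|/\theta=-\psi(-\theta)/\theta\to D$ as $\theta\downarrow0$, as used in Remark 2. ∎

## Appendix C. Proof of Theorem 2

*False alarm.* Since $S_n\ge e^{C_n}$ and $\beta_{\mathrm S}\ge\beta_{\mathrm C}$, both tests have $S_n\ge\zeta(r)n^r/\delta_{\mathrm F}$ on $\{\tau=n\}$. Therefore

$$
\frac{\zeta(r)}{\delta_{\mathrm F}}\,\mathbb P_\infty(\tau\le T)
\le\sum_{n=1}^Tn^{-r}\sum_{k=1}^n\mathbb E_\infty[L_{k:n}\mathbf 1_{\{\tau=n\}}]
\overset{(a)}{\le}\sum_{k=1}^Tk^{-r}\sum_{n=k}^T\mathbb P_k(\tau=n)\le\zeta(r),
$$

where step (a) uses (2) and $n^{-r}\le k^{-r}$.

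*Latency.* Let $x(\theta)$ be the fraction in (6), and let $d:=\lceil\inf_\theta x(\theta)\rceil$. Since $\Lambda$ is bounded, $d\ge1$. Fix $\nu\in[T-d]$ and put $n:=\nu+d-1$. If either test has not stopped by time $n$, then $L_{\nu:n}<e^{\beta(n)}\le e^{\beta(T)}$. Markov's inequality for $L_{\nu:n}^{-\theta}$ gives

$$
\mathbb P_\nu(\tau\ge\nu+d)\le e^{\theta\beta(T)+d\Lambda(\theta)}=\delta_{\mathrm D}\,e^{|\Lambda(\theta)|(x(\theta)-d)} .
$$

Let $x(\theta)$ tend to its infimum, which is at most $d$. As $\Lambda$ is bounded, we obtain $\mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\mathrm D}$. Hence $\ell\le d$. ∎

## Appendix D. Proof of Lemma 1

Let $h:=(\frac1k+\frac1{n-k})^{-1/2}$. Let $u\in\mathbb R^n$ have its first $k$ entries equal to $h/k$ and the rest equal to $-h/(n-k)$. Then $u$ is a unit vector orthogonal to $v:=(1,\dots,1)$. With $\mathbf X:=(X_1,\dots,X_n)$, we have $Z_{k,n}=\langle u,\mathbf X\rangle/(\sqrt2\,\sigma)$.

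The mean vectors allowed in the denominator of $R_{k,n}$ form $\operatorname{span}(v)$, and those allowed in the numerator form $\operatorname{span}(v,u)$. By Pythagoras,

$$
2\sigma^2\log R_{k,n}=\operatorname{dist}(\mathbf X,\operatorname{span}(v))^2-\operatorname{dist}(\mathbf X,\operatorname{span}(v,u))^2=\langle u,\mathbf X\rangle^2,
$$

which is the first claim.

Independence and $\|u\|=1$ give $\mathbb E\,e^{t(Z_{k,n}-\mathbb EZ_{k,n})}\le e^{t^2/4}$ for all real $t$. Markov's inequality with $t=\pm2\sqrt x$ gives (7). ∎

## Appendix E. Proof of Theorem 3

Both thresholds are positive, increasing and at least $\frac52\log(4n^{3/2}/\delta_{\mathrm F})$. Hence both satisfy

$$
2e^{-\beta(n)}\le\frac{\delta_{\mathrm F}^{5/2}}{16\,n^{15/4}}. \tag{E1}
$$

*False alarm.* Since $\log W_n\le G_n+\log n$, an alarm of either test at time $n$ forces $G_n\ge\beta_{\mathrm{GLR}}(n)>0$. By Lemma 1, this means $Z_{k,n}^2\ge\beta_{\mathrm{GLR}}(n)$ for some $k<n$. As $\mathbb E_\infty Z_{k,n}=0$, a union bound with (7) and (E1) gives

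$$
\mathbb P_\infty(\tau\le T)\le\sum_{n\ge2}(n-1)\frac{\delta_{\mathrm F}^{5/2}}{16\,n^{15/4}}\le\frac{\delta_{\mathrm F}}{16}\sum_{n\ge2}\frac1{n^2}\le\delta_{\mathrm F}.
$$

*Latency.* We may assume $m>8\sigma^2\beta(T)/\Delta^2$. Let $d\ge1$ be the right side of (8). The two terms in the maximum give, respectively,

$$
\frac1m+\frac1d\le\frac{\Delta^2}{8\sigma^2\beta(T)}
\qquad\text{and}\qquad
\frac{\delta_{\mathrm F}^{5/2}}{16\,(m+d)^{15/4}}\le\delta_{\mathrm D}. \tag{E2}
$$

Fix $\nu\in[m+1,T-d]$, and put $k:=\nu-1$ and $n:=k+d$. Then $k\ge m\ge1$ and $m+d\le n\le T$. By the first inequality in (E2),

$$
(\mathbb E_\nu Z_{k,n})^2=\frac{\Delta^2}{2\sigma^2\left(\frac1k+\frac1d\right)}\ge4\beta(T)\ge4\beta(n).
$$

If either test has not stopped by time $n$, then $|Z_{k,n}|<\sqrt{\beta(n)}$, because $Z_{k,n}^2\le G_n\le\log W_n$. On that event, $Z_{k,n}$ is more than $\sqrt{\beta(n)}$ away from its mean. Therefore

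$$
\mathbb P_\nu(\tau\ge\nu+d)\overset{(a)}{\le}2e^{-\beta(n)}\overset{(b)}{\le}\frac{\delta_{\mathrm F}^{5/2}}{16\,(m+d)^{15/4}}\overset{(c)}{\le}\delta_{\mathrm D},
$$

where step (a) is (7), step (b) is (E1) with $n\ge m+d$, and step (c) is the second inequality in (E2). Hence $\ell\le d$. ∎
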